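\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{AdaGrad stepsizes: A pathwise proof of nonconvex convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ward, Wu and Bottou proved that AdaGrad-Norm finds a stationary point of a
smooth nonconvex function at the rate $\mathcal{O}(\log(N)/\sqrt N)$, however
its hyperparameters are chosen. Most of the work in their proof, and in its
later simplifications, goes into the correlation between the stepsize and the
current stochastic gradient. We give a proof in which this correlation is never
estimated. It combines a deterministic potential inequality with a classical
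martingale bound in which the stepsize does not appear, and each takes a few
lines to prove. We obtain both bounds of the original theorem, with the
original constants and assumptions, for the average squared gradient norm as
well as the minimum. The same potential inequality gives their
$\mathcal{O}(1/N)$ theorem for the noiseless setting.
\end{abstract}

\section{Introduction}

Suppose we wish to find a nearly stationary point of a smooth function
$F:\mathbb{R}^d\to\mathbb{R}$, and can observe only an unbiased estimate $G_k$
of the gradient $g_k=\nabla F(x_k)$ at the current iterate. Stochastic gradient
descent takes the step $x_{k+1}=x_k-\eta_kG_k$. When $\eta_k$ is fixed before
$G_k$ is drawn, the analysis is short: to first order $F$ decreases by
$\eta_k\langle g_k,G_k\rangle$, which has conditional mean $\eta_k\|g_k\|^2$.
This leads to a squared gradient norm of order $1/\sqrt N$ within $N$ steps,
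provided the stepsize is tuned to the smoothness constant \citep{GL13}.

\subsection{Stepsize adaptation and correlation}

AdaGrad \citep{DHS11,MS10} avoids this tuning by computing the stepsize from
the observed gradients. Its scalar version, AdaGrad-Norm, uses
\[
\eta_k=\frac{\eta}{b_{k+1}},\qquad b_{k+1}^2=b_k^2+\|G_k\|^2 .
\]
Now $\eta_k$ depends on $G_k$, and the expected step need not even point
downhill. \citet{WWB20} nevertheless proved convergence for all $\eta,b_0>0$.
They replace $b_{k+1}$ by the surrogate $(b_k^2+\|g_k\|^2+\sigma^2)^{1/2}$,
where $\sigma^2$ bounds the variance. They then split the resulting error in
two, bound the conditional mean of each part by a weighted Young inequality,
and finally remove the random weights from the sum of squared gradients, by a
separate argument for each of their two bounds.

\subsection{Main contributions}

We prove the same theorem without a surrogate, and without taking the
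expectation of any expression that contains the stepsize. We work with the
unweighted sums
\begin{equation}\label{eq:sums}
S_k=\sum_{j<k}\langle g_j,G_j\rangle,\qquad Z_k=\sum_{j<k}\|g_j\|^2 ,
\end{equation}
and use two facts about them.
\begin{itemize}
\item As long as $S_k\ge-\lambda b_k$, the potential
\[
\frac{F(x_k)}{\eta}+\frac{S_k}{b_k}-(\lambda+\eta L)\log b_k
\]
cannot increase, whatever the vectors $G_k$ are (Lemma~\ref{lem:path}). Here
$L$ is the smoothness constant.
\item With high probability, $S_k$ is negative only while $Z_k$ is at most of
order $\sigma^2$, whatever the stepsizes are (Lemma~\ref{lem:noise}).
\end{itemize}
The Cauchy--Schwarz inequality $|S_k|\le\sqrt{Z_k}\,b_k$ joins them: the second
fact supplies the hypothesis of the first, with $\lambda$ of order $\sigma$.
The result is a single inequality for $Z_N$, from which both bounds of the
theorem are read off.

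\subsection{Previous work}

\citet{DBBU22} give a short form of the surrogate argument that also covers
coordinatewise AdaGrad and Adam. Their theorems assume almost surely bounded
stochastic gradients, and their rate does not improve as $\sigma\to0$.
\citet{Faw22} extend the surrogate argument to unbounded gradients and affine
variance, a more general noise model than ours. \citet{WZMC23} simplify that
analysis by using $b_k$ as the surrogate, together with a telescoping auxiliary
function. Their bound contains a term of order $\sigma^2/b_0$ and a factor
$\delta^{-2}$, where $\delta$ is the failure probability, so it does not imply
the original theorem, in which a small $b_0$ costs only $\log(1/b_0)$. Recent
work on heavy-tailed noise also estimates the conditional mean of the adaptive
step, through a surrogate with a free parameter \citep{Liu26} or by comparison
with the step taken at a stationary point \citep{Jiang27}.

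The analyses closest to ours are those of \citet{KLC22} and \citet{AK23}, for
bounded or sub-Gaussian noise. They too bound $S_N$ along each trajectory and
compare it with $Z_N$ by a martingale inequality. They sum by parts on the
function values, which produces $\max_kF(x_k)$, and to control this maximum
they return to a surrogate stepsize. That step can be skipped if $F$ is assumed
bounded above \citep[Theorem~4.2]{Liu26}. Our potential amounts to summing by
parts on $S_k$ instead, so that only a lower bound on $S_k/b_k$ is needed. To
our knowledge this potential, and the use of Cauchy--Schwarz to obtain the
lower bound, are new.

The remaining ingredients are known. Lemma~\ref{lem:noise} is a special case of
the inequality of \citet{DS65}; we include a direct proof, which follows the
weighting method of \citet{HR55} and \citet{Chow60}. The logarithmic bound on
the sum of squared steps and the concluding quadratic inequality both appear in
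\citet{WWB20}.

\subsection{Future work}

The noise enters our proof only through the event \eqref{eq:event} below, so
other noise models can be approached by estimating the probability of that
event. On the other hand, we use that $b_k^2$ is nondecreasing and dominates
the whole sum $\sum_{j<k}\|G_j\|^2$. Both properties fail for the moving
averages of RMSprop and Adam, and we do not know a comparable potential for
those methods.

\subsection{Notation}

The norm is Euclidean, logarithms are natural, and $[N]=\{0,\dots,N\}$. By
$F\in\mathbb{C}^1_L$ we mean that $\nabla F$ is $L$-Lipschitz. Integrating
$\nabla F$ along a segment then gives
\begin{equation}\label{eq:smooth}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
We put $F^*=\inf_xF(x)$ and $\Delta=F(x_0)-F^*$. Expectation conditional on
$G_0,\dots,G_{k-1}$ is written $\E_k$.

\section{AdaGrad-Norm convergence}

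The theorems concern the following iteration.

\begin{algorithm}[H]
\caption{AdaGrad-Norm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\mathbb{R}^d$, $b_0>0$, $\eta>0$
\For{$k=0,1,2,\dots$}
\State Draw a stochastic gradient $G_k$ at $x_k$
\State $b_{k+1}\gets(b_k^2+\|G_k\|^2)^{1/2}$
\State $x_{k+1}\gets x_k-\eta\,G_k/b_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent We assume that
\begin{enumerate}
\item $\E_k[G_k]=g_k$ for every $k$;
\item $\E_k\|G_k-g_k\|^2\le\sigma^2$ for every $k$;
\item $\|\nabla F(x)\|\le\gamma$ for every $x$.
\end{enumerate}
These are the assumptions of \citet{WWB20}, except that we do not need the
samples to be independent.

\begin{thm}[Stochastic setting]\label{thm:main}
Let $F\in\mathbb{C}^1_L$ be bounded below, and let Assumptions 1--3 hold. For
every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1N\sum_{k=0}^{N-1}\|\nabla F(x_k)\|^2\le
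\min\left\{
\left(\frac{2b_0}{N}+\frac{4(\gamma+\sigma)}{\sqrt N}\right)
\frac{\Q}{\delta^{3/2}},\;
\left(\frac{8\Q}{\delta}+2b_0\right)\frac{4\Q}{N\delta}
+\frac{8\Q\sigma}{\delta^{3/2}\sqrt N}\right\},
\]
where
\[
\Q=\frac{\Delta}{\eta}+\frac{4\sigma+\eta L}{2}
\log\left(\frac{20N(\gamma^2+\sigma^2)}{b_0^2}+10\right).
\]
In particular, the same bound holds for
$\min_{k\in[N-1]}\|\nabla F(x_k)\|^2$.
\end{thm}

The last assertion is Theorem~2.1 of \citet{WWB20}. We prove
Theorem~\ref{thm:main} in Section~\ref{sec:main}. Their Theorem~2.2 treats
exact gradients, needs no bound $\gamma$, and has no factor $\log N$. We derive
it from the same potential in Section~\ref{sec:batch}.

\begin{thm}[Deterministic setting]\label{thm:batch}
Let $F\in\mathbb{C}^1_L$ be bounded below, and run Algorithm~\ref{alg} with
$G_k=g_k$. For every $\varepsilon>0$ we have
$\min_{k\in[N]}\|\nabla F(x_k)\|^2\le\varepsilon$ when
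$N=1+\lceil K/\varepsilon\rceil$, where
\begin{itemize}
\item[(1)] $K=4\Delta^2/\eta^2+2b_0\Delta/\eta$ if $b_0\ge\eta L$;
\item[(2)] $K=2L\Delta+(2\Delta/\eta+\eta LC)^2+(\eta L)^2(1+C)-b_0^2$, with
$C=1+2\log(\eta L/b_0)$, if $b_0<\eta L$.
\end{itemize}
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Ingredients}

Recall the sums $S_k$ and $Z_k$ from \eqref{eq:sums}; in particular
$S_0=Z_0=0$. The first lemma is deterministic.

\begin{lem}\label{lem:path}
Let $\lambda\ge0$. If $S_k\ge-\lambda b_k$ for all $k<N$, then
\[
\frac{S_N}{b_N}\le\frac{\Delta}{\eta}+(\lambda+\eta L)\log\frac{b_N}{b_0}.
\]
\end{lem}

\begin{proof}
Fix $k<N$ and put $r=b_k/b_{k+1}\in(0,1]$, so that
$\|G_k\|^2/b_{k+1}^2=1-r^2\le2(1-r)$. Smoothness \eqref{eq:smooth} and the
hypothesis give, respectively,
\[
\frac{F(x_{k+1})-F(x_k)}{\eta}+\frac{S_{k+1}-S_k}{b_{k+1}}\le\eta L(1-r),
\qquad
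\frac{S_k}{b_{k+1}}-\frac{S_k}{b_k}=-\frac{S_k}{b_k}(1-r)\le\lambda(1-r).
\]
Add these and use $1-r\le\log(1/r)$. The quantity $F(x_k)/\eta+S_k/b_k$ thus
increases by at most $(\lambda+\eta L)\log(b_{k+1}/b_k)$ at step $k$. Sum over
$k<N$ and use $F(x_N)\ge F^*$.
\end{proof}

The second lemma does not involve the update rule. Its proof uses the maximal
inequality of \citet{Ville39}: a nonnegative supermartingale $(U_k)$ satisfies
$\mathbb{P}(U_k\ge a\text{ for some }k)\le\E[U_0]/a$ for every $a>0$. This is
Markov's inequality for the process stopped when it first reaches $a$.

\begin{lem}\label{lem:noise}
Let $c>0$. Under Assumptions 1 and 2, with probability at least
$1-4\sigma^2/c$ we have $Z_k\le2S_k+c$ for all $k$.
\end{lem}

\begin{proof}
Put $M_k=S_k-Z_k$ and $V_k=c+Z_k$. The increment
$M_{k+1}-M_k=\langle g_k,G_k-g_k\rangle$ has conditional mean zero and
conditional variance at most $\sigma^2\|g_k\|^2=\sigma^2(V_{k+1}-V_k)$. Since
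$V_{k+1}\ge V_k$, and $V_{k+1}$ is determined before $G_k$ is drawn,
\[
\E_k\left[\frac{M_{k+1}^2}{V_{k+1}^2}\right]
\le\frac{M_k^2+\sigma^2(V_{k+1}-V_k)}{V_{k+1}^2}
\le\frac{M_k^2}{V_k^2}+\frac{\sigma^2}{V_k}-\frac{\sigma^2}{V_{k+1}} .
\]
So $U_k=M_k^2/V_k^2+\sigma^2/V_k$ is a nonnegative supermartingale with
$U_0=\sigma^2/c$. With probability at least $1-4\sigma^2/c$ it stays below
$1/4$. In that case $M_k\ge-V_k/2$ for all $k$, which is the claim.
\end{proof}

\subsection{Main proof}

Put $s=\sigma/\sqrt\delta$ and $R^2=\sum_{k<N}\|G_k-g_k\|^2$, so that
$\E[R^2]\le N\sigma^2$. By Lemma~\ref{lem:noise} and Markov's inequality, each
of the statements
\begin{equation}\label{eq:event}
Z_k\le2S_k+8s^2\quad\text{for all }k,\qquad\qquad R^2\le2Ns^2
\end{equation}
fails with probability at most $\delta/2$. (If $\sigma=0$, both hold almost
surely.) Fix a trajectory on which both hold. The rest of the proof is
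deterministic.

If $S_k<0$, then $Z_k\le8s^2$ by \eqref{eq:event}, and Cauchy--Schwarz gives
\[
S_k\ge-\sqrt{Z_k}\,\Big(\sum_{j<k}\|G_j\|^2\Big)^{1/2}\ge-4s\,b_k .
\]
Hence Lemma~\ref{lem:path} applies with $\lambda=4s$, and
\begin{equation}\label{eq:core}
Z_N\le8s^2+2S_N\le8s^2+2b_N\left(\frac{\Delta}{\eta}
+\frac{4s+\eta L}{2}\log\frac{b_N^2}{b_0^2}\right).
\end{equation}

It remains to put this in the form stated in the theorem. Let
$B=b_0+\sqrt{Z_N}+2s\sqrt N$, and note that $8s^2\le4sB$. Writing
$G_k=g_k+(G_k-g_k)$, we get from the triangle inequality that
\[
b_N\le b_0+\sqrt{Z_N}+R\le B,\qquad
b_N^2\le b_0^2+2Z_N+2R^2\le b_0^2+4N(\gamma^2+s^2).
\]
Let $\Q_s$ denote $\Q$ with $\sigma$ replaced by $s$. Since $e<5$, inequality
\eqref{eq:core} yields
\begin{equation}\label{eq:master}
Z_N\le2B\left(\frac{\Delta}{\eta}
+\frac{4s+\eta L}{2}\log\frac{e\,b_N^2}{b_0^2}\right)
\le2\Q_s\left(b_0+\sqrt{Z_N}+2s\sqrt N\right).
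\end{equation}
Moreover, $\Q_s\le\Q/\delta$. Indeed, let $\Lambda\ge\log10>2$ be the logarithm
in $\Q$. Replacing $\sigma$ by $s$ multiplies $4\sigma+\eta L$ by at most
$\delta^{-1/2}$, and raises $\Lambda$ to at most
$\Lambda+\log(1/\delta)\le\Lambda+2(\delta^{-1/2}-1)\le\delta^{-1/2}\Lambda$.

\subsubsection{The first bound}

Insert $\sqrt{Z_N}\le\gamma\sqrt N$ on the right of \eqref{eq:master}:
\[
\frac{Z_N}{N}\le\frac{2\Q}{\delta}
\left(\frac{b_0}{N}+\frac{\gamma+2s}{\sqrt N}\right)
\le\left(\frac{2b_0}{N}+\frac{4(\gamma+\sigma)}{\sqrt N}\right)
\frac{\Q}{\delta^{3/2}} .
\]

\subsubsection{The second bound}

Insert $2\Q_s\sqrt{Z_N}\le Z_N/2+2\Q_s^2$ instead, and rearrange:
\begin{equation}\label{eq:second}
\frac{Z_N}{N}\le\frac{4\Q_s(\Q_s+b_0)}{N}+\frac{8s\Q_s}{\sqrt N}
\le\left(\frac{8\Q}{\delta}+2b_0\right)\frac{4\Q}{N\delta}
+\frac{8\Q\sigma}{\delta^{3/2}\sqrt N}.
\end{equation}
This proves Theorem~\ref{thm:main}.\qed

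\paragraph{Remarks.}
The middle expression in \eqref{eq:second} is sharper than the theorem: its
leading term is $\mathcal{O}\big(\log(N/\delta)/(\delta\sqrt N)\big)$, in place
of $\mathcal{O}\big(\log(N)/(\delta^{3/2}\sqrt N)\big)$. Also, Assumption~3 was
used only at $x_0,\dots,x_{N-1}$. Every step has length at most $\eta$, so
$\|g_k\|\le\|g_0\|+\eta Lk$, an observation used by \citet{Faw22}. Thus
\eqref{eq:second} holds without Assumption~3 if we set
$\gamma=\|g_0\|+\eta LN$, which changes only the argument of the logarithm.

\section{Proof of Theorem \ref{thm:batch}}\label{sec:batch}

It suffices to show that $Z_N\le K$ for every $N$. Put
$\beta=\max\{b_0,\eta L\}$ and $A=2\Delta/\eta+2\eta L\log(\beta/b_0)$. We claim
that
\begin{equation}\label{eq:batch}
b_N^2\le\beta^2+A(A+\beta).
\end{equation}
We may assume $b_N>\beta$. With exact gradients $S_k=Z_k=b_k^2-b_0^2\ge0$, so
Lemma~\ref{lem:path} applies with $\lambda=0$. Since $\log t\le(t-1/t)/2$ for
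$t\ge1$, and $\eta L\le\beta$, we obtain
\[
\frac{b_N^2-\beta^2}{b_N}\le\frac{S_N}{b_N}
\le\frac A2+\eta L\log\frac{b_N}{\beta}
\le\frac A2+\frac{b_N^2-\beta^2}{2b_N}.
\]
Hence $b_N^2\le\beta^2+Ab_N$. Dividing by $b_N$ gives $b_N\le\beta+A$, and
\eqref{eq:batch} follows. Therefore
\[
Z_N=b_N^2-b_0^2\le A^2+A\beta+\beta^2-b_0^2 .
\]
In case (1) we have $\beta=b_0$ and $A=2\Delta/\eta$, and the right side equals
$K$. In case (2) we have $\beta=\eta L$ and $A\le2\Delta/\eta+\eta LC$, and the
right side is at most $K$.\qed

\end{document}
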